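# Overload and the exact error exponent of hybrid PCM/ΣΔ quantization of harmonic frame expansions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hybrid scheme of Benedetto, Powell and Yılmaz quantizes frame coefficients by PCM and passes the residuals to a 1-bit second order Sigma-Delta (ΣΔ) modulator with rule $\mathrm{sign}(u+\gamma v)$. These residuals reach the full scale of the modulator. We determine the effect for harmonic frames of size $N$ in even dimensions, in their natural order, when $0<\gamma<1$. For almost every signal the error is $O(N^{-11/8})$, and it has exactly this order for all $N$ outside a set of arbitrarily small upper density. Thus the rate $N^{-2}$ stated for the scheme does not hold. A different rule with the same outputs does attain $N^{-2}$ for almost every signal. We also extend the even/odd dichotomy for the 1-bit scheme to every amplitude below full scale, for large $N$.

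*Key words:* Sigma-Delta quantization, Harmonic frames, Overload, Adiabatic invariant.

## 1 Introduction

Rounding each coefficient of a redundant expansion to the nearest level, as PCM does, makes little use of the redundancy. ΣΔ schemes use it by feeding earlier errors back into later decisions. For harmonic frames with $N$ elements, the first order scheme has error $O(1/N)$ [2]. Benedetto, Powell and Yılmaz [1] showed that in even dimensions the 1-bit second order scheme with linear rule has error $O(1/N^2)$ for even $N$, but error of order $1/N$ for odd $N$. Their proof confines the state to a narrow invariant set, and requires a restriction on the amplitude called Condition (A).

To remove that restriction, Section 7 of [1] applies the modulator to the residual left by PCM. This hybrid scheme has an attractive feature: every coefficient is simply rounded up or down. However, the residual is a sawtooth. Whenever the signal crosses a level, the residual creeps up to one end of the modulator's range and jumps to the other. No amplitude restriction can hold there. We ask what the modulator does at such a crossing, and what accuracy survives.

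Most stability results concern inputs which stay away from full scale. Yılmaz [3] constructed invariant sets for the linear rule, for amplitudes limited in terms of $\gamma$. Bounds for the double-loop modulator with constant or trigonometric inputs appear in [4,5], and Ward [6] used a Lyapunov function to study vanishing input. Joy, Krahmer and Lupoli [7] recently followed trajectories to prove stability of second order filter-based schemes beyond the usual $\ell^1$ criterion. Graf, Krahmer and Krause-Solberg [8] removed the leading boundary term on the circle by a constant shift of the input, again below full scale. Faster rates are available if one changes the reconstruction frame [9,10]; here it is always the canonical one. We know of no earlier determination of the error exponent of a second order modulator driven through full scale.

## 2 Overview and main results

Throughout, $d$ is even and $0<\gamma<1$. This includes the value $\gamma=1/2$ used in the experiments of [1]. Section 3 defines the schemes.

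Section 4 shows that a slowly varying input of any amplitude below full scale draws the state into the strip needed in [1]. Section 5 follows the state through a crossing. The following informal picture explains the exponents which are proved there.

The second state variable behaves like the height of a bouncing ball. As the crossing approaches, gravity fades and the ball rises to height $N^{1/2}$. At the crossing, the weak gravity and the hard floor exchange roles, and this height is converted into a speed $N^{1/4}$. Gravity then grows linearly with time $t$. This increases the speed like $t^{1/3}$, while each bounce removes a bounded amount. The motion dies out after $N^{13/16}$ steps, and the heights sum to $N^{13/8}$. The error is $N^{-3}$ times this sum.

Section 6 contains the error estimates. Theorem 6.1 extends the dichotomy of [1] to all amplitudes below full scale, for large $N$. The main result, Theorem 6.2, states that for almost every $x$ the hybrid scheme satisfies

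$$\|x-\widetilde x_H\|\lesssim N^{-11/8},$$

with a matching lower bound outside a set of $N$ of arbitrarily small upper density. The constant cannot be uniform in $x$: Example 6.4 gives signals depending on $N$ with error of order $N^{-2^{-d}}$.

Section 7 shows that the loss is caused by the linear rule. Another causal rule, which also rounds every coefficient up or down, has error $O(1/N)$ uniformly in $x$ and $O(1/N^2)$ for almost every $x$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are independent of $N$. Unless stated otherwise, they may depend on $x$, $d$ and $\gamma$. We write $z^\pm=\max(\pm z,0)$, and in proofs we take $N$ large.

## 3 Quantization of harmonic frame expansions

Let

$$e(\theta)=\sqrt{2/d}\,(\cos2\pi\theta,\sin2\pi\theta,\dots,\cos\pi d\theta,\sin\pi d\theta).$$

For $N>d$, the vectors $e_n=e(n/N)$, $1\le n\le N$, form a unit-norm tight frame for $\mathbb R^d$ with zero sum. Given $x\in\mathbb R^d$, put $f(\theta)=\langle x,e(\theta)\rangle$ and $x_n=f(n/N)$.

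By scaling, we take the step size of [1] to be $\delta=2$. The linear scheme with input $r_n\in[-1,1]$ is

$$q_n=\mathrm{sign}(u_{n-1}+\gamma v_{n-1}),\qquad u_n=u_{n-1}+r_n-q_n,\qquad v_n=v_{n-1}+u_n, \tag{1}$$

where $u_0=v_0=0$ and $\mathrm{sign}(0)=1$.

The *1-bit scheme* takes $r_n=x_n$ and returns $\widetilde x=\frac dN\sum q_ne_n$.

For the *hybrid scheme*, let $Q(x_n)$ be an odd integer nearest to $x_n$. As in [1], the alphabet is assumed large enough to contain it. The scheme takes $r_n=x_n-Q(x_n)$ and returns

$$\widetilde x_H=\frac dN\sum_{n=1}^N\big(Q(x_n)+q_n\big)e_n .$$

Its outputs $Q(x_n)\pm1$ are the two even integers enclosing $x_n$. Hence, for either parity of $N$,

$$u_n\equiv x_1+\dots+x_n\pmod 2,\qquad u_N\in2\mathbb Z. \tag{2}$$

Let $\Delta e_n=e_n-e_{n+1}$. Two summations by parts, as in [1, (24)], show that the error vector of either scheme is

$$\frac dN\Big(\sum_{n=1}^{N-2}v_n\Delta^2e_n+v_{N-1}\Delta e_{N-1}+u_Ne_N\Big). \tag{3}$$

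Neither (2) nor (3) depends on the rule used to choose $q_n\in\{\pm1\}$.

**Definition 3.1** *A* crossing *is a point $\theta\in[0,1]$ with $f(\theta)\in2\mathbb Z$. The vector $x$ is* regular *if $f(0)\notin2\mathbb Z$ and $f'\ne0$ at every crossing. For regular $x$, let $\theta_1$ be the first zero of $f$ in $(0,1)$, and put $A(x)=\int_0^{\theta_1}f$.*

The zero exists because $f$ has mean zero. Almost every $x$ is regular, since for each level $\ell$ the conditions $f(\theta)=\ell$, $f'(\theta)=0$ define a smooth one-parameter family of affine subspaces of codimension two. Moreover $A$ is nonzero and homogeneous along rays, so $A(x)$ is irrational for almost every $x$.

## 4 Stability below full scale

Put

$$a_n=1-r_n,\qquad b_n=1+r_n,\qquad y_n=v_n-\tfrac12u_n,\qquad \tau=\tfrac1\gamma+\tfrac12>\tfrac32 .$$

Then $q_{n+1}=\mathrm{sign}(y_n+\tau u_n)$, and $(y_n,u_n)$ are the values at integer times of the motion

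$$\dot y=u,\qquad \dot u=\begin{cases}-a_n,&q_n=1,\\ \ \ b_n,&q_n=-1,\end{cases}\qquad n-1<t<n. \tag{4}$$

In Sections 4 and 5 we allow either sign when $y_n+\tau u_n=0$. With this convention, limits of orbits are orbits, and changing the signs of $y,u,r,q$ is a symmetry.

### 4.1 An energy for the linear scheme

For $|r|\le1$, $a=1-r$ and $b=1+r$, define

$$E_r(y,u)=\tfrac12u^2+a(y-r)^++b(y-r)^-,$$

$$\Theta(r)=\tfrac12(a^2+b^2)+(\tau-\tfrac12)ab=2+(\tau-\tfrac32)ab .$$

Piecewise parabolic level sets are standard for this scheme [3,6]. The shift of $y$ by $r$ makes a single level $\Theta(r)$ control both sides of the strip $|u|<2$.

**Lemma 4.1** *There is a continuous function $\Theta_0\le\Theta$, with $\Theta_0<\Theta$ on $(-1,1)$, having the following properties. Here primes denote values after one step with input $r$, and $E=E_r$.*

*(i) $E'\le\max(E,\Theta_0(r))$.*

*(ii) If $E<\Theta(r)$, then $u'>-2$ when $q=1$, and $u'<2$ when $q=-1$.*

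*(iii) If $|r|<1$, no infinite orbit with constant input $r$ has constant energy greater than $\Theta_0(r)$.*

PROOF. By symmetry, consider a step with $q=1$, so that $y\ge-\tau u$. Put $z=y-r$. Then $u'=u-a$ and $z'=z+u-a/2$. The quantity $u^2/2+az=E-2z^-$ is conserved, so

$$E'-E=2\big((z')^--z^-\big).$$

Call the step *exceptional* if $z'\le\min(z,0)$. Other steps do not increase $E$. At an exceptional step we have $u\le a/2$ and $0\le-z'\le(\tau-1)u+b/2$. Therefore

$$E'\le\tfrac12(a-u)^2+b\big((\tau-1)u+\tfrac b2\big),\qquad -\frac b{2\tau-2}\le u\le\frac a2 .$$

This bound is convex in $u$, and its endpoint values are

$$\frac12\Big(a+\frac b{2\tau-2}\Big)^2\quad\text{and}\quad \frac{a^2}8+\frac{b^2}2+\frac{(\tau-1)ab}2 .$$

Both are at most $\Theta(r)$, strictly so if $ab>0$. Let $\Theta_0(r)$ be the maximum of these values and their counterparts with $a,b$ exchanged. This proves (i).

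If $u'\le-2$, then $u\le-b$ and $z\ge\tau b-r>0$. Thus $E\ge b^2/2+a(\tau b-r)=\Theta(r)$, which proves (ii).

An orbit as in (iii) has no exceptional step. Constancy of $E$ then forces $z\ge0$, $z'>0$ when $q=1$, and $z\le0$, $z'<0$ when $q=-1$. So $q$ never changes and $u$ is unbounded, a contradiction. □

### 4.2 Slowly varying inputs

Write $E_n=E_{r_n}(y_n,u_n)$.

**Theorem 4.2** *Given $\alpha<1$ and $M$, there are $\kappa,L,M'>0$ with the following property. Suppose that $|r_n|\le\alpha$ and $|r_{n+1}-r_n|\le\kappa$ on an interval of indices starting at $n_1$, and that $|y_{n_1}|+|u_{n_1}|\le M$. Then $|y_n|+|u_n|\le M'$ on that interval, and*

$$E_n<\Theta(r_n),\qquad |u_n|<2\qquad\text{for } n\ge n_1+L .$$

PROOF. Choose continuous functions $\Theta_0<\Theta_1<\Theta_2<\Theta$ on $[-\alpha,\alpha]$. Let $M_1$ bound $\Theta$ and all possible initial energies.

There is $L_1$ such that every orbit with constant input in $[-\alpha,\alpha]$ and energy at most $M_1+1$ has energy below $\Theta_1$ after $L_1$ steps. Otherwise, Lemma 4.1(i) and a diagonal argument give an infinite orbit whose energy is nonincreasing and at least $\Theta_1$. A limit of its time shifts contradicts Lemma 4.1(iii).

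Now let $\kappa$ be small. By compactness, a segment of $L_1$ steps with initial energy $E\le M_1+1$ has energy at most $\max(E,M_1)+1$ throughout, and ends below $\Theta_2$. Thus $E_n\le M_1+1$ for $n\le n_1+L_1$. By induction, $E_n<\Theta_2(r_n)$ for all later $n$.

After decreasing $\kappa$, Lemma 4.1(ii) applies at each of these later steps. The state is bounded and every step changes $u$ by at least $1-\alpha$, so both signs of $q$ occur within a bounded time. From then on $|u_n|<2$, because steps with $q=1$ decrease $u$ and steps with $q=-1$ increase it. □

## 5 Overload at a crossing

Let $x$ be regular and consider the hybrid scheme near a crossing $\theta_*$, with $f(\theta_*)=\ell$. By symmetry, assume $f'(\theta_*)>0$. Put $\varepsilon=f'(\theta_*)/N$.

In this section we shift time so that $n=0$ is the last index of this passage with $Q(x_n)=\ell-1$. Fix a small $g>0$, depending only on $f$ and $\gamma$. Constants in terms written $O(g)$ do not depend on $g$. For $|n|\le2gN$, the input increases on each side of its jump, and

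$$a_n=\varepsilon|n|+O\Big(\frac1N+\frac{n^2}{N^2}\Big)\quad(n\le0),\qquad b_n=\varepsilon n+\psi(n)+O\Big(\frac1N\Big)\quad(n\ge1). \tag{5}$$

Here $\psi(t)=f(\theta_*+t/N)-\ell-\varepsilon t$ satisfies $\psi(0)=0$ and $|\psi'(t)|\lesssim t/N^2$.

We assume that the state at time $-\lfloor2gN\rfloor$ is bounded independently of $N$. This will be verified in Section 6.

We shall use the function $\mu(\lambda)=(1+2\lambda)/(2+\lambda)$. Comparing logarithmic derivatives gives

$$\lambda^{1/3}e^{-(\lambda-1)^2}\le\mu(\lambda)\le\lambda^{1/3},\qquad 1\le\mu(\lambda)\le2\qquad(\lambda\ge1). \tag{6}$$

### 5.1 The approach

**Lemma 5.1** *For $-gN\le n\le0$,*

$$|u_n|\le3,\qquad -C\le y_n\le\frac{CN}{\sqrt N+|n|}.$$

*For each fixed $S$, we have $|u_n|\le2+o(1)$ on $-S\sqrt N\le n\le0$.*

PROOF. Fix $0<g'\le g$. Theorem 4.2 gives $E_n\le2+O(g')$ at time $-\lceil g'N\rceil$. From then until time $0$, the input increases by $O(g')$ in total and $\Theta(r_n)\le2+O(g')$.

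For $r\ge0$ we have $\partial_rE_r\le(y-r)^-+2\le E_r+2$. Together with Lemma 4.1(i), this gives $E_n\le2+O(g')$ up to time $0$. Since $g'$ is arbitrary, the last assertion follows.

Taking $g'=g$ gives $|u_n|\le3$, $y_n\ge-C$ and $a_n(y_n-1)\le C$. This proves the upper bound on $y_n$ for $|n|\ge\sqrt N$. The bound on $u$ extends it to the remaining indices. □

The height $\sqrt N$ is attained except near one phase.

**Lemma 5.2** *There is $u_*\in\mathbb R$ with the following property. For each $\eta>0$ there is $c>0$ such that $y_0\ge c\sqrt N$ whenever $N$ is large and $\mathrm{dist}(u_0-u_*,2\mathbb Z)\ge\eta$.*

PROOF. It suffices to show that there is at most one possible limit of $u_0$ modulo $2$ along sequences of $N$ for which $y_0=o(\sqrt N)$.

Take such a sequence. For $s\ge0$ put $t=-s\sqrt{2/\varepsilon}$, $Y(s)=\sqrt{\varepsilon/2}\,y(t)$ and $U(s)=u(t)$. For $n\le0$,

$$u_n=u_0+\sum_{n<i\le0}a_i-2\,\#\{n<i\le0:q_i=-1\}.$$

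Use (5), Lemma 5.1, and the selection theorems of Arzelà–Ascoli and Helly. Along a subsequence we obtain limits satisfying

$$Y\ge0,\quad Y(0)=0,\quad Y'=-U,\quad |U|\le2,\quad U(s)=s^2-m-2k(s).$$

Here $k$ is nondecreasing and integer valued, $k(0+)=0$, and $-m$ is the limit of $u_0$ modulo $2$. The conditions at $s=0$ force $0<m\le2$. Also $Y$ vanishes at each jump of $k$, because $q_{n+1}=-1$ implies $y_n\le3\tau$.

Let $s_0=0$, and list the jumps with multiplicity as $0<s_1\le s_2\le\cdots$. There are infinitely many, since $U$ is bounded. Put $m_j=m+2(j-1)$. The integral of $U$ between consecutive jumps is zero, so

$$s_{j-1}^2+s_{j-1}s_j+s_j^2=3m_j\qquad(j\ge1). \tag{7}$$

This also holds when $s_{j-1}=s_j$. In that case $U$ jumps from $2$ to $-2$, and $s_j^2=m_j$.

We show that at most one $m$ admits such a sequence. The method is a shooting argument like those used for uniqueness of Lloyd–Max quantizers. Let $I_j$ be the set of $m\in(0,2]$ for which (7) has a solution $0<s_1\le\dots\le s_j$. On $I_j$ put $\rho_j=s_j^2-m_j\ge0$. Then

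$$I_{j+1}=\{m\in I_j:\rho_j\le2\}.$$

Let $P_j=d\rho_j/dm$, so that $P_1=2$. For $j\ge2$ and $\lambda=s_j/s_{j-1}$, differentiation of (7) gives

$$P_j=-\beta P_{j-1}-\frac{(\lambda-1)^2}{1+2\lambda},\qquad \beta=\frac{\lambda}{\mu(\lambda)}\ge\lambda^{2/3}.$$

Since $\beta-1=(\lambda^2-1)/(1+2\lambda)$, we obtain $|P_j|-1\ge\beta(|P_{j-1}|-1)$. Therefore

$$|P_j|\ge1+(s_j/s_1)^{2/3}.$$

By induction, each $I_j$ is an interval on which $\rho_j$ is monotone. As $0\le\rho_j\le2$ on $I_{j+1}$, that interval has length at most $2/\inf|P_j|$. This tends to zero, because $s_j^2\ge2(j-1)$ and $s_1^2\le6$. □

### 5.2 Flights and rebounds

A *run* is a maximal time interval $[t,t']$ on which $q$ is constant. After the crossing, we call it a *flight* if $q=-1$ and a *rebound* if $q=1$. Its entry and exit speeds are $p=q\,u(t)$ and $p'=-q\,u(t')$. These may be negative. The exit speed of a run is the entry speed of the next.

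**Lemma 5.3** *There is a constant $\sigma_*\ge2$ with the following property. Let $[t,t']$ be a flight with $1\le t\le gN$ and entry speed $\sigma\le N^{0.32}$. Let $[t',t'']$ be the next rebound, with exit speed $\sigma''$. Put $\bar\sigma=1+|\sigma|$ and $\lambda=t'/t$. Then $t''\le2gN$, and*

$$\sigma-2\tau\lesssim\frac{t'(t'-t)}N\lesssim\bar\sigma,\qquad t''-t'\lesssim\bar\sigma, \tag{8}$$

$$\mu(\lambda)\sigma-C\le\sigma''\le\max\big(\sigma_*,\ \mu(\lambda)\sigma-\tfrac12\big). \tag{9}$$

*Moreover $|y(t)|+|y(t')|\lesssim\bar\sigma$, and on $[t,t'']$ we have $|u|\lesssim\bar\sigma$ and $y^+\lesssim\bar\sigma^2$.*

PROOF. First consider any run $[t,t']$ with $t\ge1$. The sign conditions at times $t-1$ and $t$, together with (4), give

$$(\tau-1)p-2\tau\le-q\,y(t)\le\tau p. \tag{10}$$

In particular, every entry or exit speed is at least $-2\tau$.

Let $h=|\dot u|$. Up to time $2gN$, we have $h(s)\gtrsim(s-1)/N$ on flights and $1\le h\le2$ on rebounds. Integrating (4) from (10) shows that $y+\tau u$ must change sign within $O(\sqrt{N(1+|p|)})$ steps on a flight, and within $O(1+|p|)$ steps on a rebound.

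Put $T=t'-t$, $H=p+p'=\int_t^{t'}h$ and $D=q(y(t')-y(t))$. Integration by parts, and (10) at both ends, give

$$p'-p=\frac2T\int_t^{t'}h(s)\Big(s-\frac{t+t'}2\Big)ds-\frac{2D}T,\qquad (\tau-1)H-4\tau\le D\le\tau H. \tag{11}$$

Fix a large constant $H_*=H_*(\tau)$ and set $\sigma_*=H_*+2\tau$. If $H<H_*$, then both speeds lie in $[-2\tau,\sigma_*]$.

On a flight, (5) gives $H\asymp Tt'/N$. More precisely,

$$H=\tfrac12\varepsilon T(t+t')+O\big(T/N+Tt'^2/N^2\big),$$

while the integral term in (11) equals $\varepsilon T^2/6+O(T/N+T^2t'/N^2)$. If $H\ge H_*$, then $0\le D/T\le\tau H/T=O(g)$. Hence

$$p'-p=\frac{T}{3(t+t')}(p+p')+O\Big(g+\frac{HT}N\Big). \tag{12}$$

On a rebound, $T\le H\le2T$ and $h$ varies by $O(T/N)$. If $H\ge H_*$, then $2(\tau-1)>1$ gives

$$p'-p=-\frac{2D}T+O\Big(\frac{HT}N\Big),\qquad 1\le\frac{2D}T\le4\tau. \tag{13}$$

Since $T/N\le2g$, both (12) and (13) imply $p'-p\le H/2$ when $g$ is small. Thus $H\lesssim1+|p|$ in all cases. Applied successively to the given flight and rebound, this proves $t''\le2gN$, the estimates (8), and the bounds on $u$, $y(t)$ and $y(t')$. The bound on $y^+$ follows because $y$ is convex on the flight and the rebound lasts $O(\bar\sigma)$ steps.

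Finally, $H\lesssim N^{0.32}$ and $T\lesssim N^{0.66}$ on both runs, so $HT/N=o(1)$. When $H\ge H_*$, equation (12) becomes $|p'-\mu(\lambda)p|\le1/4$, and (13) becomes $p-C\le p'\le p-3/4$. Combining these with the case $H<H_*$ proves (9). □

### 5.3 The recovery

By (6) and (9), the quantity $\sigma t^{-1/3}$ is nearly preserved, apart from the loss at each rebound. It is the classical adiabatic invariant [12] of a ball bouncing under linearly increasing gravity.

**Theorem 5.4** *The state at time $\lfloor gN\rfloor$ is bounded independently of $N$. With sums over $0\le n\le gN$,*

$$\sum y_n^-\lesssim N^{13/8},\qquad \sum\big(y_n^++|u_n|\big)\lesssim N^{3/2}.$$

*If $y_0\ge c_0\sqrt N$ for a fixed $c_0>0$, then $\sum y_n^-\gtrsim N^{13/8}$, with a constant depending on $c_0$.*

PROOF. Let $[t_j,t_j']$, $j\ge1$, be the flights starting at positive times. Let $\sigma_j$ be their entry speeds, and put $\lambda_j=t_j'/t_j$ and $J_j=\sigma_jt_j^{-1/3}$.

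1. *The initial stage.* By Lemma 5.1, $|u_0|\le3$ and $-C\le y_0\lesssim\sqrt N$. If $q_1=1$, the run in progress ends within $O(N^{1/4})$ steps. If $q_1=-1$, then $y_0=O(1)$, and the run ends within $O(\sqrt N)$ steps with bounded speed. It is followed by a rebound of bounded length. In either case $t_1\lesssim\sqrt N$ and $\sigma_1\lesssim N^{1/4}$.

Let $j_0$ be the first index with $t_{j_0}\ge N^{5/8}$. Equations (8) and (9) give $\sigma_{j+1}\lesssim1+t_{j+1}^2/N$, so inductively $\sigma_j\lesssim N^{1/4}$ for $j<j_0$. One more application gives $t_{j_0}\asymp N^{5/8}$ and $\sigma_{j_0}\lesssim N^{1/4}$. On $[0,t_{j_0}]$ we therefore have $|u|\lesssim N^{1/4}$ and $|y|\lesssim N^{7/8}$. This interval contributes $O(N^{3/2})$ to each sum.

2. *Upper bounds.* Let $j\ge j_0$. As long as Lemma 5.3 applies, (6) and (9) show that $\max(\sigma_j,\sigma_*)t_j^{-1/3}$ is nonincreasing. Using (8),

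$$\bar\sigma_j\lesssim N^{1/24}t_j^{1/3},\qquad \frac{t_{j+1}-t_j}{t_j}\lesssim\frac{N\bar\sigma_j}{t_j^2}\lesssim\Big(\frac{N^{5/8}}{t_j}\Big)^{5/3}. \tag{14}$$

In particular $t_{j+1}\asymp t_j$.

If $\sigma_{j+1}>\sigma_*$, then $\sigma_j\ge1$ and $J_{j+1}\le J_j-\frac12t_{j+1}^{-1/3}$. Consequently

$$J_j^2-J_{j+1}^2\gtrsim\sigma_jt_j^{-2/3}\gtrsim\frac{t_{j+1}^{4/3}-t_j^{4/3}}N .$$

Sum this inequality and use $J_{j_0}^2\lesssim N^{1/12}$. The speeds can remain above $\sigma_*$ only while $t_j\lesssim N^{13/16}$. During that time $\sigma_j\lesssim N^{5/16}=o(N^{0.32})$, so Lemma 5.3 continues to apply. Once $\sigma_j\le\sigma_*$, we have $\lambda_j-1\lesssim N/t_j^2=o(1)$, and (9) gives $\sigma_{j+1}\le\sigma_*$.

On $[t_j,t_{j+1}]$ we have $|y|\lesssim\bar\sigma_j(t_{j+1}-t_j)\lesssim N\bar\sigma_j^2/t_j$. Hence

$$|y(t)|\lesssim N^{13/12}t^{-1/3},\qquad y^++|u|\lesssim N^{5/8}\qquad(t_{j_0}\le t\le CN^{13/16}),$$

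and

$$|y(t)|\lesssim N/t,\qquad y^++|u|\lesssim1\qquad(CN^{13/16}\le t\le gN).$$

These estimates give both upper bounds and the bound on the final state.

3. *The lower bound.* Suppose $y_0\ge c_0\sqrt N$. Then $q_1=1$, and (4) and (10) give $t_1\asymp\sigma_1\asymp N^{1/4}$. By (8) and (9),

$$t_2\asymp N^{5/8},\qquad \sigma_2\asymp N^{1/4},\qquad J_2\asymp N^{1/24}.$$

Thus (14) holds for all $j\ge2$.

We have $t_j'/t_{j+1}=1-O(\bar\sigma_j/t_j)$ and $\bar\sigma_j^2\lesssim N^{5/8}\lesssim t_j$. So, when $\sigma_j\ge0$, the lower bounds in (6) and (9) yield

$$J_{j+1}\ge e^{-(\lambda_j-1)^2}J_j-Ct_j^{-1/3}.$$

By (14),

$$\sum_{j\ge2}(\lambda_j-1)^2\lesssim\int_{t_2}^\infty\Big(\frac{N^{5/8}}t\Big)^{5/3}\frac{dt}t\lesssim1 .$$

The product of the exponential factors is therefore at least some constant $2\kappa>0$.

Suppose $J_i\ge\kappa J_2$ for $2\le i<j$. By (8), $t_{i+1}-t_i\gtrsim N^{25/24}t_i^{-2/3}$ for these $i$. Therefore

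$$J_j\ge2\kappa J_2-C\sum_{2\le i<j}t_i^{-1/3}\ge2\kappa J_2-C'N^{-25/24}t_j^{4/3}.$$

By induction, $J_j\ge\kappa J_2$ whenever $t_j\le cN^{13/16}$, for a small constant $c>0$.

Each of these flights has length $T_j\asymp N\sigma_j/t_j\asymp t_{j+1}-t_j$. On it $\ddot y\gtrsim t_j/N$, and the endpoint values of $y$ are $O(\sigma_j)$. The sum of $-y_n$ over the flight is thus at least

$$c\,t_jT_j^3/N-C\sigma_jT_j\gtrsim N^{13/12}t_j^{-1/3}(t_{j+1}-t_j).$$

Summing over $j$ gives $\sum y_n^-\gtrsim N^{13/12}(N^{13/16})^{2/3}=N^{13/8}$. □

## 6 Approximation error

### 6.1 The 1-bit scheme

For large frames, Condition (A) can be removed from [1, Corollary 6.4].

**Theorem 6.1** *Let $d$ be even, $0<\gamma<1$ and $\alpha<1$. There are $C$ and $N_0$, depending only on $d,\gamma,\alpha$, such that for $\|x\|\le\alpha$ and $N\ge N_0$,*

$$\|x-\widetilde x\|\le\frac C{N^2}\quad(N\text{ even}),\qquad \Big|\,\|x-\widetilde x\|-\frac dN\Big|\le\frac C{N^2}\quad(N\text{ odd}).$$

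PROOF. The input varies by $O(1/N)$ per step, uniformly in $x$. By Theorem 4.2, $v_n$ is bounded and $|u_N|<2$. Since $u_N=-\sum q_n\equiv N\pmod2$, we have $u_N=0$ for even $N$ and $|u_N|=1$ for odd $N$. Now use (3) and $\|\Delta^ke_n\|\lesssim N^{-k}$. □

### 6.2 The hybrid scheme

**Theorem 6.2** *Let $d$ be even, let $0<\gamma<1$, and let $x$ be regular. Then*

$$\|x-\widetilde x_H\|\lesssim N^{-11/8}.$$

*If also $A(x)$ is irrational, then for every $\eta>0$ there is $c>0$ such that*

$$\|x-\widetilde x_H\|\ge cN^{-11/8}$$

*for all $N$ outside a set of upper density at most $\eta$. Both conclusions hold for almost every $x$.*

PROOF. There are finitely many crossings. Choose $g$ so that their $2g$-neighborhoods are disjoint, lie in $(0,1)$, and have $|f'|$ bounded below on them.

Start from the zero state. Apply Theorem 4.2 between crossings, and Lemma 5.1 and Theorem 5.4 at each crossing. This verifies the standing assumption of Section 5 by induction. On the final stretch, Theorem 4.2 gives $v_{N-1}=O(1)$ and $|u_N|<2$. Hence $u_N=0$ by (2).

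Call the $\lfloor gN\rfloor$ steps after a crossing its *recovery interval*. Outside the recovery intervals, $\sum|v_n|\lesssim N\log N$. On each of them, $\sum|v_n|\lesssim N^{13/8}$. The upper bound now follows from (3).

For the lower bound we must exclude cancellation between crossings. The antiderivative of $f$ with mean zero has the form $\langle\xi,e(\theta)\rangle$ for some $\xi\in\mathbb R^d$. Then $\langle\xi,\Delta^2e_n\rangle=N^{-2}f'(n/N)+O(N^{-3})$. By (3) and Theorem 5.4,

$$\frac{N^3}d\langle\xi,x-\widetilde x_H\rangle=\sum_{\text{recovery intervals}}y_nf'(n/N)+O(N^{3/2}). \tag{15}$$

After an upward crossing, $f'>0$ and $\sum y_n^+\lesssim N^{3/2}$. After a downward crossing, $f'<0$ and $\sum y_n^-\lesssim N^{3/2}$ by symmetry. So the positive terms in (15) total $O(N^{3/2})$, and one crossing with a large transient suffices.

Take the crossing $\theta_1$, and let $n$ be the index which Section 5 calls time $0$. By (2) and the trapezoidal rule,

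$$u_n\equiv NA(x)-\tfrac12f(0)+O(1/N)\pmod2 .$$

Since $A(x)$ is irrational, these phases are equidistributed as $N$ varies. Lemma 5.2, or its reflection, therefore gives $|y_n|\gtrsim\sqrt N$ for all $N$ outside a set of upper density at most $\eta$. For those $N$, Theorem 5.4 shows that (15) is at most $-cN^{13/8}$. □

**Remark 6.3** The inequalities in Condition (A) of [1] are strict for $\gamma=1/2$, $C=1.99$ and $\alpha=0$, so they hold for small $\alpha>0$. Taking $d=2$ and $\eta<1/2$, Theorem 6.2 then contradicts the $N^{-2}$ bound for even $N$ in [1, Corollary 7.2], and hence also [1, Theorem 7.1]. The proof given there applies a stability theorem which needs $|r_n|\le\alpha$, whereas PCM only guarantees $|r_n|\le1$. The 1-bit results of [1] are not affected by this issue.

**Example 6.4** Choose $x$ so that $f(\theta)=N^{-2}\cos\pi d\theta$. The $d$ zeros of $f$ divide the indices into $d+1$ intervals, each of length $\asymp N$. On each interval, one force in (4) is at most $N^{-2}$ and the other is close to $2$. The two exchange roles at each zero. The output $Q(x_n)+q_n$ is nonzero exactly when the strong force acts.

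Since $q_1=1$, the first interval ends with $u=-2+o(1)$ and $-y\asymp N$.

Suppose an interval ends with $u$ and $y$ of the same sign, $|u|\asymp\sigma$ and $|y|\asymp N\sigma$, where $1\le\sigma=o(N)$. On the next interval the strong force acts for $\asymp\sqrt{N\sigma}$ consecutive steps. It leaves $u$ with the opposite sign, with $|u|\asymp\sqrt{N\sigma}$ and $|y|\lesssim|u|$. The weak force acts for the rest of the interval. So the same description holds at its end, with $\sigma$ replaced by $\sqrt{N\sigma}$.

The last burst therefore consists of $\asymp N^{1-2^{-d}}$ equal outputs on nearly equal frame vectors. All earlier bursts are of smaller order. Thus

$$\|x-\widetilde x_H\|\asymp N^{-2^{-d}}.$$

Already for $d=2$, the worst case error is at least of order $N^{-1/4}$. The first order scheme has worst case error $O(1/N)$.

## 7 A modified hybrid scheme

The transient of Section 5 begins when a large height is converted into a large speed. We prevent this by capping $u$, as the rule $\mathrm{sign}(u+r+\mathrm{sign}\,v)$ of Daubechies and DeVore [11] does. We also add a weak feedback which removes the local mean of $v$.

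Keep the residuals $r_n$ and the recursions for $u_n,v_n$ in (1). Put

$$L=N^{3/4},\qquad V_n=v_1+\dots+v_n,\qquad w_n=v_n+V_n/L.$$

Choose $q_n=\mathrm{sign}(w_{n-1})$, unless this would give $|u_n|\ge2$. In that case choose the opposite sign. The two candidates for $u_n$ differ by $2$ and enclose $u_{n-1}$, so $|u_n|<2$ for all $n$. Let

$$\widehat x=\frac dN\sum_{n=1}^N(Q(x_n)+q_n)e_n .$$

**Theorem 7.1** *Let $d$ be even. Then $\|x-\widehat x\|\le C_d/N$ for every $x$, and $\|x-\widehat x\|\lesssim N^{-2}$ for every regular $x$. Both bounds hold for either parity of $N$.*

PROOF. By (2), $u_N=0$. One summation by parts gives $x-\widehat x=\frac dN\sum_{n<N}u_n\Delta e_n$, which proves the first bound.

Let $x$ be regular. Let $R_n$ be the distance from $n$ to the nearest point $N\theta_*$ with $\theta_*$ a crossing. Then $\mathrm{dist}(x_n,2\mathbb Z)\asymp R_n/N$. Put $\omega_n=N/(\sqrt N+R_n)$. We claim that, as long as $|v|\le N^{2/3}$,

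$$|w_n|\lesssim\omega_n . \tag{16}$$

Under this assumption $w_m-w_{m-1}=u_m+o(1)$. A stretch on which $w$ has constant sign therefore starts at an index $n$ with $|w_n|\le3$. It suffices to show that its length is $O(\omega_n)$, since $\omega_m\asymp\omega_n$ on such a stretch. The two signs are treated alike, so suppose that $w\ge0$ on $I=[n,n+K\omega_n]$, where $K$ is a large constant.

Let $R=\max_IR_m$. Then $R\gtrsim\max(R_n,|I|)$. Considering $R_n\ge\sqrt N$ and $R_n<\sqrt N$ separately gives $R|I|\gtrsim KN$. There is a subinterval $I'$ with $|I'|\asymp|I|$ on which $R/2\le R_m\le R$. Hence $\sum_{I'}a_m\gtrsim K$. All these constants are independent of $K$.

While $w\ge0$, the variable $u$ decreases by $a_m$ at each step until it is nonpositive, and then remains nonpositive. By the last estimate, this happens within $K_0\omega_n$ steps, for a constant $K_0$.

Next put $k=\max(1,\lfloor c_1N/R\rfloor)$, with $c_1$ small. If $m,m+k\in I'$, then $x_{m+1}+\dots+x_{m+k}$ is at distance $\gtrsim1$ from $2\mathbb Z$. For $k=1$ this holds because $R\gtrsim N$. For $k>1$, the terms lie on the same side of one level, and their distances to it have a sum between a positive constant and $1$.

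By (2), $|u_m|+|u_{m+k}|\gtrsim1$. Since $k\lesssim|I|/K$, it follows that $\sum_I|u_m|\gtrsim|I|$ for large $K$. At the end of $I$ we would then have

$$w\le3+4K_0\omega_n-(c-o(1))K\omega_n .$$

This is negative for large $K$, a contradiction. So (16) holds.

The relation $(1+1/L)V_n=V_{n-1}+w_n$ gives

$$V_n=\sum_{m\le n}(1+1/L)^{m-n-1}w_m, \tag{17}$$

and the weights sum to at most $L$. Thus $|V_n|\lesssim L\sqrt N$ and $|v_n|\lesssim\sqrt N$. Since $v$ changes by less than $2$ per step, the assumption $|v|\le N^{2/3}$ persists for all $n$.

Equations (16) and (17) now give $\sum|V_n|\lesssim LN\log N$. The last crossing is at distance $\asymp N$ from the end, so they also give $|V_{N-2}|+|V_{N-1}|\lesssim L$ and $|v_{N-1}|\lesssim1$. Finally,

$$\sum_{n=1}^{N-2}v_n\Delta^2e_n=\sum_{n=1}^{N-3}V_n\Delta^3e_n+V_{N-2}\Delta^2e_{N-2}=O(N^{-5/4}\log N).$$

Substitution in (3) completes the proof. □
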